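# Out-of-sample extension of arbitrary graph embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-sample extension adds new vertices to a graph embedding without recomputing it. Known guarantees are tied to a particular embedding, usually a spectral one. We show that every embedding can be extended, however it was computed. Our rule places each new vertex once, using its edges to the $n$ in-sample vertices and a running residual. On any latent position graph, it reproduces the edge statistics of the original embedding, even on edges that it never sees. The relative error is of order $(\text{average degree})^{-1/2}$, with no dependence on dimension for unit-vector embeddings. For a broad class of nonconvex pairwise losses, it follows that extending an optimal embedding is nearly as good as re-embedding the whole graph. We also prove that the running residual is needed. On dense graphs it gives error $n^{-1/2}$, whereas the minimax error of extensions that apply a fixed learned map is of order $n^{-1/4}$. If the map may be calibrated on $k$ further vertices, the minimax error is of order $n^{-1/2}+(k+\sqrt n)^{-1/2}$.

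## 1 Introduction

A graph embedding represents each vertex of a network by a vector. Some embeddings are read off from the eigenvectors of a matrix. Many others come from approximately minimizing a nonconvex loss or from training a neural network. In either case the computation is costly, and one would like to avoid repeating it when new vertices arrive.

Levin, Roosta-Khorasani, Mahoney and Priebe (2018) asked how much is lost by extending an embedding rather than recomputing it. For the adjacency spectral embedding (ASE) of a random dot product graph, they showed that extension retains the error rate $n^{-1/2}\log n$, and they conjectured similar results for other embeddings. Their analysis relies on a low-rank model, an eigengap and a formula for the embedding.

This paper studies the question without any of these three. We treat the embedding as a black box and determine the optimal rate at which it can be extended. The rate depends on whether the extension may remember where it placed earlier arrivals. It is $n^{-1/2}$ if it may and $n^{-1/4}$ if it may not.

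## 2 Background and Notation

Bengio et al. (2003) derived out-of-sample (OOS) extensions for several spectral methods. Trosset and Priebe (2008) placed a new point by optimizing the embedding criterion with the old points held fixed, and Jansen, Sell and Lyzinski (2017) trained a neural network to imitate the embedding. Error bounds and limit theorems for spectral extensions appear in Tang, Park and Priebe (2013) and Levin et al. (2018, 2021). Each of these methods learns a map and applies it separately to every new vertex. We call such extensions *frozen*.

For an arbitrary embedding, one cannot hope to predict the position that re-embedding would give to an individual vertex. In a maximum cut of a complete graph, for instance, any vertex can go on either side. One can ask instead that the new vertices stand in the same relation to the graph as the old ones, and that the extended embedding have nearly the loss of a recomputed one. We adopt these goals, which are in the spirit of outcome indistinguishability (Dwork et al., 2021). Theorem 4 shows that they are compatible with pointwise accuracy when a linear extension provides it.

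The closest mathematical work compares the optimal value of a constraint satisfaction problem with its value on a random subset of the variables (Goldreich, Goldwasser and Ron, 1998; Alon et al., 2003; Barak et al., 2011). For fixed finite alphabets, the optimal rate $n^{-1/2}$ was established recently; see Bender and Krauthgamer (2026), Bei and Wu (2026) and He (2026). Bei and Wu also treat maximum cuts in sparse graphs. We claim no novelty for this comparison of optimal values, and our symmetrization bounds belong to the same circle of ideas. Lovász and Vesztergombi (2013) proved qualitatively that colorings can be transferred between similar dense graphs. Mathieu and Schudy (2008) obtained good cuts by trying all labelings of a sample and extending each one greedily.

The OOS problem asks for more than the existence of a good labeling. One must extend the embedding that was supplied, without knowing the population and without seeing the edges among new vertices. Our rule for doing so is an instance of Blackwell's (1956) approachability strategy. It reduces to the herding algorithm of Welling (2009) when all vertices look alike, and Agrawal and Devanur (2015) use related methods for online allocation. The difficulty here is that the target of the strategy is chosen arbitrarily after the sample is seen, and the same sample serves as the coordinate system. This selection effect is familiar from adaptive data analysis (Dwork et al., 2015). We show that it leaves the rate of the sequential rule intact and halves the exponent for every frozen rule. To our knowledge, both the general extension theorem and this separation are new.

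### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $n\wedge m=\min(n,m)$, and $\operatorname{avg}$ denotes an average over a finite set. The norm $\|\cdot\|$ is Euclidean for vectors, matrices and tensors, and $\|\cdot\|_{\rm op}$ is the operator norm. The letters $c,C$ denote positive absolute constants that may vary between occurrences. The $\varepsilon_j$ are independent uniform signs. Ties in a maximization are broken lexicographically.

### 2.2 Roadmap

Section 3 defines the model and the two kinds of extension. Section 4 states our results, Section 5 applies them to specific embeddings, and Section 6 lists open questions. The appendix completes the proofs.

## 3 Out-of-sample Embedding for Arbitrary Procedures

**Definition 1 (Latent position graph).** Let $\xi_1,\xi_2,\dots$ be i.i.d. from a distribution $F$ on any space. Independently, let $\zeta_{uv}=\zeta_{vu}$, $u<v$, be i.i.d. uniform on $[0,1]$. For a measurable $K$ that is symmetric in its first two arguments, put
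$$A_{uv}=K(\xi_u,\xi_v,\zeta_{uv})\in\mathbb R^q\quad(u\ne v),\qquad A_{uu}=0.$$
We assume only that $\sigma^2=\mathbb E\|A_{12}\|^2$ is finite.

This includes random dot product graphs, graphons, similarity matrices of i.i.d. data, and samples with replacement from any fixed graph. Our bounds are nonasymptotic, so $F$ and $K$ may depend on $n$. An unweighted graph of edge density $\rho$ has $q=1$ and $\sigma^2=\rho$. Taking $q>1$ allows several weights on each pair.

The in-sample vertices are $S=[n]$. The OOS vertices $T=\{n+1,\dots,n+m\}$ arrive in order. The *row* of any vertex $v$ is $a_v=(A_{iv})_{i\in S}\in\mathbb R^{nq}$.

Fix a nonempty compact subset $\mathcal Z$ of the unit ball of $\mathbb R^d$. An *embedding procedure* is any choice of $z_1,\dots,z_n\in\mathcal Z$ that is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $(\xi_i)_{i\in S}$, $(A_{ij})_{i,j\in S}$ and an independent random seed. An extension chooses $z_v\in\mathcal Z$ for each $v\in T$. Given $\mathcal F$, the new rows are i.i.d. We write $\mathbb E_*$ for expectation over one fresh vertex $v$, and any randomness used to place it, with everything else held fixed.

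**Definition 2 (Discrepancy).** For a vertex $u$ and a set of vertices $U$, let
$$\delta_u=\operatorname*{avg}_{j\in S}A_{uj}z_j^\top-\operatorname*{avg}_{v\in T}A_{uv}z_v^\top,\qquad D_U=\operatorname*{avg}_{u\in U}\|\delta_u\|.$$

Thus $\delta_u$ compares the positions of the old and new neighbors of $u$. Note that $D_T$ involves the edges within $T$, which our extensions never observe.

### 3.1 Feedback OOS

Let $\chi(a,z)$ take values in a Hilbert space and be continuous in $z$. Compute the target $Y=\operatorname{avg}_{j\in S}\chi(a_j,z_j)$ and set $R_0=0$. When vertex $v=n+t$ arrives, put
$$z_v=\arg\max_{z\in\mathcal Z}\langle R_{t-1},\chi(a_v,z)\rangle,\qquad R_t=R_{t-1}+Y-\chi(a_v,z_v).\tag{1}$$

The *linear feedback rule* takes $\chi(a,z)=az^\top/\sqrt n$. It stores only the two $nq\times d$ matrices $Y$ and $R_t$, and the in-sample graph can be discarded once $Y$ is known. If $\mathcal Z$ is the unit sphere, then $z_v$ is the direction of $R_{t-1}^\top a_v$, and each arrival costs $O(nqd)$ operations.

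### 3.2 Frozen OOS

A *frozen extension with $k$ calibration vertices* receives the in-sample graph, its embedding, and the rows of $k$ additional vertices outside $S\cup T$. It returns a possibly randomized map from rows to $\mathcal Z$, which is applied independently to each vertex of $T$. We place no limit on its time or memory. The usual OOS setting is $k=0$.

For a frozen extension, $D_S$ converges almost surely as $m\to\infty$ to
$$\bar D=\operatorname*{avg}_{i\in S}\|\bar\delta_i\|,\qquad \bar\delta_i=\operatorname*{avg}_{j\in S}A_{ij}z_j^\top-\mathbb E_*[A_{iv}z_v^\top].$$

## 4 Main Results

The set $\mathcal Z$ enters through one number. Let $\Psi(x)=\max_{z\in\mathcal Z}\langle x,z\rangle$. Let $\kappa$ be the least number that is at least $1$ and satisfies
$$\mathbb E\sup_{\|H\|\le1}\sum_{j=1}^n\varepsilon_j\Psi(H^\top b_j)\le\kappa\Big(\sum_{j=1}^n\|b_j\|^2\Big)^{1/2}\tag{2}$$
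for all vectors $b_1,\dots,b_n$ in every Euclidean space.

**Lemma 1.**

1. We always have $\kappa\le\sqrt{2d}$.
2. If $\mathcal Z$ is the unit sphere, the unit ball or $\{\pm d^{-1/2}\}^d$, then $\kappa\le\sqrt{\pi/2}$.
3. We always have $\kappa\le C(1+\omega)\log(2n)$, where $\omega=\mathbb E\max_{z\in\mathcal Z}|\langle g,z\rangle|$ and $g$ is standard normal.

Our first theorem says that one rule extends every embedding.

**Theorem 1.** *For every latent position graph, every embedding procedure and all $n,m\ge1$, the linear feedback rule satisfies*
$$\mathbb ED_S\le\frac{3\kappa\sigma}{\sqrt n}+\frac{2\sigma}{\sqrt m},\qquad \mathbb ED_T\le\mathbb ED_S+8\sigma\sqrt{\frac q{n\wedge m}}.$$

*Proof.* Lemma 3 bounds the residual in (1) by a quantity that measures how far the target lies from what new vertices can achieve. Lemma 2 bounds that quantity for all embeddings at once. Lemma 4 passes from $D_S$ to $D_T$. See Appendix A. ∎

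**Remark 1.** For an unweighted graph, the two averages in $\delta_u$ are on the scale $\rho$. For $m\ge n$, the relative error is therefore $O(\kappa/\sqrt{n\rho})$, with no assumption on the degree distribution.

This rate is optimal. Take an Erdős–Rényi graph with $\rho\le1/2$, and embed all of $S$ at one unit vector. Every extension then has
$$\|\delta_u\|\ge\Big(\operatorname*{avg}_{j\in S}A_{uj}-\operatorname*{avg}_{v\in T}A_{uv}\Big)_+.$$
By the Berry–Esseen theorem, the right side has mean at least $c\sqrt{\rho/(n\wedge m)}$ once $\rho(n\wedge m)$ is large.

We next compare extension with re-embedding. Let $M_1,\dots,M_q$ be symmetric matrices with $\sum_l\|M_l\|_{\rm op}^2\le1$, and define
$$L(U,U')=\operatorname*{avg}_{u\in U,\,v\in U'}\ \sum_{l=1}^q(A_{uv})_l\,z_u^\top M_lz_v.\tag{3}$$
Write $L_U=L(U,U)$, and let $L_U^*$ be its minimum over all embeddings of $U$ in $\mathcal Z$. Section 5 puts several common losses in this form.

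**Corollary 1.** *For every loss (3) and every $m$, the linear feedback rule satisfies*
$$\mathbb E|L_{S\cup T}-L_S|\le\frac{C(\kappa+\sqrt q)\sigma}{\sqrt n},$$
$$\mathbb E[L_{S\cup T}-L^*_{S\cup T}]\le\mathbb E[L_S-L_S^*]+\frac{C(\kappa+\sqrt q)\sigma}{\sqrt n}.$$

*Proof.* Cauchy–Schwarz gives $|L(U,S)-L(U,T)|\le D_U$. Let $N=n+m$. Splitting $L_{S\cup T}$ into blocks and using $L(S,T)=L(T,S)$, we get
$$|L_{S\cup T}-L_S|\le\frac mN(2D_S+D_T).$$
Since $(m/N)(n\wedge m)^{-1/2}\le n^{-1/2}$, Theorem 1 gives the first claim.

Now restrict an optimal embedding of $S\cup T$ to a uniformly random $n$-subset. Its mean loss is $\frac{1-1/n}{1-1/N}L^*_{S\cup T}$. By exchangeability and $\mathbb E|L^*_{S\cup T}|\le\sigma$, we have $\mathbb EL_S^*\le\mathbb EL^*_{S\cup T}+\sigma/n$. The second claim follows. ∎

The rule does not need to know the matrices $M_l$, and its error does not accumulate as $m$ grows.

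We now turn to frozen extensions. Our lower bound holds for a criterion much weaker than $\bar D$. When $d=q=1$ and $y\in[-1,1]^n$, put
$$\operatorname{err}(y)=\operatorname*{avg}_{i\in S}y_i\bar\delta_i,$$
so that $|\operatorname{err}(y)|\le\bar D$. For $\mathcal Z=\{-1,1\}$, consider the $2\times2$ table of normalized edge counts between the two classes. Then $\operatorname{err}(\mathbf 1)$ and $\operatorname{err}(z)$ are signed sums of the differences between the old–old table and the old–new table.

**Theorem 2.** *Consider models with $\|A_{uv}\|\le1$.*

1. *For all $n\ge1$ and $k\ge0$, there is a frozen extension such that, for every model and every procedure,*
$$\mathbb E\bar D\le C\min\big\{(d/n)^{1/4},\ \kappa n^{-1/2}+k^{-1/2}\big\}.$$
2. *Let $\mathcal Z=\{-1,1\}$, $k\ge0$ and $n\ge C$. For every frozen extension, there are an unweighted latent position graph and an embedding procedure such that*
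$$\mathbb E\big(|\operatorname{err}(\mathbf 1)|+|\operatorname{err}(z)|\big)\ge c\Big(\frac1{\sqrt n}+\frac1{\sqrt{k+\sqrt n}}\Big).$$

*Hence, for fixed $d$ and any $\mathcal Z$ containing two antipodal unit vectors, the minimax value of $\mathbb E\bar D$ is of order $n^{-1/2}+(k+\sqrt n)^{-1/2}$.*

*Proof.* The two upper bounds come from a regularized regression of positions on rows and from running (1) on the calibration vertices. The lower bound uses an embedding that is correlated with the sampling error, with a hidden sign. Matching the edge counts forces the extension to imitate the embedding, and imitation makes it inherit the unknown bias. Appendix B gives both arguments. For the last statement, embed at the antipodal pair and project the output onto that line. The lower-bound proof uses only that outputs lie in $[-1,1]$. ∎

**Remark 2.** In the worst case, the $n$ embedded vertices are worth only $\sqrt n$ vertices that were withheld from the embedding. Withholding a constant fraction of the sample restores the rate $n^{-1/2}$.

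Other choices of $\chi$ preserve more of the embedding. Let $q=1$. For a simple graph $\Gamma$ on $[\ell]$, define the tensor
$$t_U(\Gamma)=\operatorname*{avg}_{u_1,\dots,u_\ell\in U}\Big(\prod_{\{i,j\}\in E(\Gamma)}A_{u_iu_j}\Big)\,z_{u_1}\otimes\cdots\otimes z_{u_\ell}.$$
The *kernel feedback rule* takes
$$\chi(a,z)=\phi(a)\otimes z,\qquad\phi(a)=\bigoplus_{j\ge0}\frac{(a/\sqrt n)^{\otimes j}}{\sqrt{j!}}.$$
It can be run by storing the rows, because $\langle\phi(a),\phi(a')\rangle=\exp(\langle a,a'\rangle/n)$.

**Theorem 3.** *If $q=1$ and $|A_{uv}|\le1$, then for every procedure and every $\ell$, the kernel feedback rule satisfies*
$$\mathbb E\max_{\Gamma\text{ on }[\ell]}\|t_S(\Gamma)-t_T(\Gamma)\|\le\frac{C\kappa\,\ell\sqrt{\ell!}}{\sqrt{n\wedge m}}.$$

*Proof.* See Appendix C. ∎

For example, suppose that the graph is unweighted and the embedding is a clustering, coded by standard basis vectors. Sample $\ell$ old vertices and record their labels and the edges among them, and do the same for $\ell$ new vertices. By inclusion–exclusion, the two distributions have expected total variation distance $O_{\ell,d}((n\wedge m)^{-1/2})$.

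Finally, the rule can be tied to an existing linear extension. Let $\Theta$ be an $\mathcal F$-measurable $nq\times d$ matrix with $\|\Theta\|\le\Lambda$ for a constant $\Lambda$, and put $h(a)=\Theta^\top a/\sqrt n$. The *anchored feedback rule* takes
$$\chi(a,z)=\big(az^\top/\sqrt n,\ \|z-h(a)\|\big).$$

**Theorem 4.** *If $\|A_{uv}\|\le1$, then for every procedure the anchored feedback rule satisfies*
$$\mathbb ED_S+\mathbb ED_T+\mathbb E\Big|\operatorname*{avg}_{v\in T}\|z_v-h(a_v)\|-\operatorname*{avg}_{j\in S}\|z_j-h(a_j)\|\Big|\le C(1+\Lambda)\sqrt{\frac{d+q}{n\wedge m}}.$$

*Proof.* See Appendix C. ∎

## 5 Examples

We illustrate the results analytically. In the first two examples, positions $x_v$ lie in a finite subset $\mathcal X$ of the unit ball of $\mathbb R^p$, such as a fine grid, and $z_v=z(x_v)$ is a feature vector. The size of $\mathcal X$ affects the cost of (1), but it does not affect the error bounds.

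**Metric multidimensional scaling.** For weights $w_{uv}$ and dissimilarities $\Delta_{uv}$, the stress is the average of $w_{uv}(\Delta_{uv}-\|x_u-x_v\|)^2$. Take $A_{uv}=w_{uv}(1,\Delta_{uv},\Delta_{uv}^2)$. By Schoenberg (1938), there is a map $\psi$ from $\mathcal X\cup\{0\}$ to a Euclidean space with $\psi(0)=0$ and $\|\psi(x)-\psi(x')\|^2=\|x-x'\|$. Put
$$z(x)=5^{-1/2}\big(1,\|x\|,\|x\|^2,x,\psi(x)\big).$$
The functions $1$, $\|x-x'\|$ and $\|x-x'\|^2$ are symmetric bilinear forms in $z(x),z(x')$ with bounded operator norms. So the stress is a constant multiple of a loss (3).

The features can be covered by $(C/t^2)^p$ balls of radius $t\le1$, so Dudley's inequality gives $\omega\le C\sqrt p$. If the in-sample embedding is optimal, Corollary 1 shows that re-embedding lowers the expected stress by at most $C\sigma\sqrt{p/n}\log(2n)$, for any number of new points.

A deterministic frozen extension can fail completely here. If all weights and dissimilarities equal $1$, it sends all new vertices to one point, and the stress tends to $1$ as $m\to\infty$. Dividing the vertices between two points at distance $1$ gives limiting stress $1/2$.

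**Losses with attraction and repulsion.** Let $E_{uv}$ be the edge indicators of a graph of density $\rho$. Consider the pair loss
$$\rho^{-1}E_{uv}f_1(x_u,x_v)+f_2(x_u,x_v),$$
where $f_1,f_2$ are smooth and symmetric. Logistic losses with uniform negative sampling have this form. Take $A_{uv}=(E_{uv}/\rho,1)$, so that $\sigma^2\le2/\rho$.

Extend $f_1,f_2$ smoothly to a torus. As features, use the real Fourier basis with frequency $\mathbf j$ damped by $(1+\|\mathbf j\|)^{-p-1}$. These features are bounded and Lipschitz, and they span a finite-dimensional space on $\mathcal X$. Rapid decay of the Fourier coefficients makes $f_1,f_2$ bounded bilinear forms in them. Corollary 1 therefore holds with error $O(\log(2n)/\sqrt{n\rho})$, where the constant depends only on $p,f_1,f_2$.

**Random dot product graphs.** Suppose that the latent positions $X_v\in\mathbb R^d$ have a fixed distribution with nonsingular second moment matrix. Let $\hat X$ be the ASE and $\Theta=\sqrt n\,\hat X(\hat X^\top\hat X)^{-1}$. With probability tending to one, $\|\Theta\|$ is bounded by a constant and $\|\hat X-XW\|=O(\log n)$ for an orthogonal $W$ (see Levin et al., 2018, Lemmas 1 and 2). Set $\Theta=0$ otherwise.

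On the good event, $h$ is the least-squares extension, $h(a_j)=\hat X_j$ for $j\in S$, and
$$h(a_v)-W^\top X_v=n^{-1/2}\Theta^\top\big[(a_v-XX_v)+(XW-\hat X)W^\top X_v\big].$$
For $v\in T$, the right side has conditional mean norm $O(n^{-1/2}\log n)$. For any embedding procedure and $m\ge n$, Theorem 4 now gives
$$\operatorname*{avg}_{v\in T}\|z_v-W^\top X_v\|\le\operatorname*{avg}_{j\in S}\|z_j-W^\top X_j\|+O_P(n^{-1/2}\log n).$$
So the anchored rule retains, on average over new vertices, the rate known for the ASE.

## 6 Discussion and Conclusion

Extension at the rate $n^{-1/2}$ requires neither spectral structure nor a low-rank model. It does require information from vertices that played no part in the embedding, obtained through feedback or through calibration. Without that information, the optimal black-box rate is $n^{-1/4}$.

Several questions remain. Our bounds concern averages over vertices and assume i.i.d. arrivals, and it would be useful to allow an adversarial order or a drifting population. The hard procedure in Theorem 2 is chosen together with the model, so the theorem does not rule out faster frozen extensions of a particular known procedure, as the ASE shows. We do not know the best frozen rate for exact minimizers of a known nonconvex loss. We also do not know whether the logarithm in Lemma 1(3) is necessary.

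## Appendix

We use three standard facts. All our function classes are continuously parametrized by separable sets, so their suprema are measurable.

**(F1) Scalar contraction** (Ledoux and Talagrand, 1991, Chapter 4). For any vectors $b_j$,
$$\mathbb E\sup_{\|h\|\le1}\sum_j\varepsilon_j|\langle h,b_j\rangle|\le\Big(\sum_j\|b_j\|^2\Big)^{1/2}.$$

**(F2) Vector contraction** (Maurer, 2016). Suppose that real functions $f_j$ and vector-valued functions $g_j$ satisfy $|f_j(h)-f_j(h')|\le\|g_j(h)-g_j(h')\|$ for all $h,h'$. Then
$$\mathbb E\sup_h\sum_j\varepsilon_jf_j(h)\le\sqrt2\,\mathbb E\sup_h\sum_{j,l}\varepsilon_{jl}\,g_j(h)_l.$$
We combine this with the elementary bound, for matrices $H$ with $d$ columns,
$$\mathbb E\sup_{\|H\|\le\Lambda}\sum_{j,l}\varepsilon_{jl}(H^\top b_j)_l\le\Lambda\Big(d\sum_j\|b_j\|^2\Big)^{1/2}.$$

**(F3) Dual Sudakov and Dudley inequalities** (Ledoux and Talagrand, 1991, Chapters 3 and 11). Let $|\cdot|_*$ be a seminorm on a Euclidean space and let $G$ be standard normal. The Euclidean unit ball can be covered by $\exp(C(\mathbb E|G|_*/t)^2)$ balls of $|\cdot|_*$-radius $t$. Also, let $\mathcal V\subset\mathbb R^n$ lie in the centered ball of radius $\beta$ and have Euclidean covering numbers $\mathcal N(t)$. Chaining down to scale $t_0\le\beta$ gives
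$$\mathbb E\sup_{x\in\mathcal V}\sum_j\varepsilon_jx_j\le C\sqrt n\,t_0+C\int_{t_0}^\beta\sqrt{\log\mathcal N(t)}\,dt.$$

## A Proof of Theorem 1

The in-sample rows are dependent, because each in-sample vertex is both a data point and a coordinate. The next lemma handles this by exchanging the two roles simultaneously.

**Lemma 2.** *Let $N\ge2n$ and $b_j=(A_{uj})_{u\in[N]}$. Let $\mathcal G$ be a deterministic class of real functions on $(\mathbb R^q)^N$. Suppose that it is closed under exchanging coordinates $j$ and $n+j$, for each $j\in[n]$, and that $\mathbb E\sup_{\varphi\in\mathcal G}|\varphi(b_j)|<\infty$ for all $j$. Then*
$$\mathbb E\sup_{\varphi\in\mathcal G}\frac1n\sum_{j=1}^n[\varphi(b_j)-\varphi(b_{n+j})]\le\frac2n\,\mathbb E\sup_{\varphi\in\mathcal G}\sum_{j=1}^n\varepsilon_j\varphi(b_j).\tag{4}$$
*The same holds with the difference reversed. The right side also bounds*
$$\mathbb E\sup_{\varphi\in\mathcal G_0}\Big[\operatorname*{avg}_{j\in S}\varphi(a_j)-\mathbb E_*\varphi(a_v)\Big],$$
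*where $\mathcal G_0$ consists of the members of $\mathcal G$ that depend only on the first $n$ coordinates.*

*Proof.* Fix the signs, and let $\pi$ exchange $j$ and $n+j$ whenever $\varepsilon_j=-1$. The array $(A_{\pi u,\pi v})$ has the same law as $A$. Its $j$th column is $b_{\pi j}$ with coordinates permuted by $\pi$. Since $\mathcal G$ is closed under this permutation, the left side of (4) equals
$$\mathbb E\sup_{\varphi\in\mathcal G}\frac1n\sum_j\varepsilon_j[\varphi(b_j)-\varphi(b_{n+j})].$$
Average over the signs and split the supremum in two. Exchanging all $n$ pairs shows that the two terms have the same expectation, and it also proves the reversed inequality.

For $\varphi\in\mathcal G_0$, we have $\mathbb E_*\varphi(a_v)=\mathbb E[\varphi(b_{n+j})\mid\mathcal F]$. Conditional Jensen's inequality gives the last claim. ∎

### A.1 Bounding $D_S$

For an $\mathcal F$-measurable choice of $\chi$, define
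$$\varphi_H(a)=\max_{z\in\mathcal Z}\langle H,\chi(a,z)\rangle,\qquad\gamma=\sup_{\|H\|\le1}\Big[\operatorname*{avg}_{j\in S}\varphi_H(a_j)-\mathbb E_*\varphi_H(a_v)\Big]\ge0.$$

**Lemma 3.** *If $\mathbb E\max_z\|\chi(a_u,z)\|^2\le V^2$ for every vertex $u$, then rule (1) satisfies*
$$\mathbb E\|R_m\|/m\le\mathbb E\gamma+2V/\sqrt m.$$

*Proof.* Write $\chi_t=\chi(a_{n+t},z_{n+t})$ and $R=R_{t-1}$. We have
$$\langle R,Y\rangle\le\operatorname*{avg}_{j\in S}\varphi_R(a_j),\qquad\langle R,\chi_t\rangle=\varphi_R(a_{n+t}).$$
Given $\mathcal F$ and the earlier rows, $a_{n+t}$ has the law of a fresh row. So the conditional mean of $\langle R,Y-\chi_t\rangle$ is at most $\gamma\|R\|$.

Put $r_t^2=\mathbb E[\|R_t\|^2\mid\mathcal F]$ and $V_0^2=2\|Y\|^2+2\mathbb E_*\max_z\|\chi(a_v,z)\|^2$. Expanding $\|R_t\|^2$ gives
$$r_t^2\le r_{t-1}^2+2\gamma r_{t-1}+V_0^2\le(r_{t-1}+\gamma)^2+V_0^2.$$
By induction, $r_t\le\gamma t+V_0\sqrt t$. Finally, $\mathbb EV_0^2\le4V^2$. ∎

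For the linear rule, we may take $V=\sigma$, and $\varphi_H(a)=\Psi(H^\top a)/\sqrt n$. Apply Lemma 2 with $N=2n$ to the functions $b\mapsto\Psi(H^\top b)/\sqrt n$, where $H$ ranges over the unit ball of $\mathbb R^{2nq\times d}$. By (2),
$$\mathbb E\gamma\le\frac{2\kappa}{n^{3/2}}(2n^2\sigma^2)^{1/2}\le\frac{3\kappa\sigma}{\sqrt n}.\tag{5}$$
The $i$th block of $R_m/m$ is $\delta_i/\sqrt n$. Therefore
$$D_S\le\Big(\operatorname*{avg}_{i\in S}\|\delta_i\|^2\Big)^{1/2}=\|R_m\|/m,$$
and Lemma 3 gives the first inequality of Theorem 1.

### A.2 Bounding $D_T$

The second inequality follows from a bound that is uniform over all placements.

**Lemma 4.** *Let $\Omega$ be the supremum of $D_T-D_S$ over all assignments of vectors in the unit ball of $\mathbb R^d$ to $S\cup T$. Then $\Omega\ge0$ and $\mathbb E\Omega\le8\sigma\sqrt{q/(n\wedge m)}$.*

*Proof.* The zero assignment shows that $\Omega\ge0$. Suppose first that $m\ge n$. Then $D_T$ is the average of $D_{S'}$ over the $n$-subsets $S'$ of $T$. By exchangeability, it suffices to bound $\mathbb E\sup(D_{S'}-D_S)$ for $S'=\{n+1,\dots,2n\}$.

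Let $N=n+m$. Put $\lambda_v=n^{-1/2}$ for $v\le2n$ and $\lambda_v=m^{-1/2}$ for $2n<v\le N$, so that $\sum_v\lambda_v^2\le3$. Consider the functions
$$\varphi_h(b)=\Big\|\sum_vb(v)h_v^\top\Big\|,\qquad h_v\in\mathbb R^d,\quad\|h_v\|\le\lambda_v^2.$$
This class has the symmetry required in Lemma 2. Taking $h_v=z_v/n$ on $S$ and $h_v=-z_v/m$ on $T$ gives $\varphi_h(b_u)=\|\delta_u\|$ for every $u$.

Let $G$ be a standard normal $q\times d$ matrix. Then
$$\varphi_h(b)=\sqrt{\pi/2}\;\mathbb E_G\Big|\sum_v\langle\lambda_vb(v),Gh_v/\lambda_v\rangle\Big|,\qquad\mathbb E_G\sum_v\|Gh_v/\lambda_v\|^2\le3q.$$
Put $\tilde b_j=(\lambda_vA_{vj})_{v\in[N]}$. For every choice of signs, it follows that
$$\sup_h\sum_{j\le n}\varepsilon_j\varphi_h(b_j)\le\sqrt{3\pi q/2}\,\sup_{\|x\|\le1}\sum_{j\le n}\varepsilon_j|\langle x,\tilde b_j\rangle|.$$
Since $\mathbb E\|\tilde b_j\|^2\le3\sigma^2$, Lemma 2 and (F1) give the bound $6\sigma\sqrt{\pi q/(2n)}\le8\sigma\sqrt{q/n}$.

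The argument applies equally to $D_S-D_T$. Exchanging the roles of $S$ and $T$ therefore covers $m<n$. ∎

### A.3 Proof of Lemma 1

Part 1 follows from (F2), because $\Psi$ is 1-Lipschitz.

In each case of part 2, $\Psi(x)=\int|\langle x,y\rangle|\,d\mu(y)$ for a positive measure $\mu$. It is a multiple of Gaussian measure for the sphere and the ball, and it is supported on the coordinate vectors for the cube. Hence
$$\sum_j\varepsilon_j\Psi(H^\top b_j)\le\Big(\int\|Hy\|\,d\mu(y)\Big)\sup_{\|h\|\le1}\sum_j\varepsilon_j|\langle h,b_j\rangle|.$$
For standard normal $g$, the integral equals $\sqrt{\pi/2}\,\mathbb E\Psi(H^\top g)\le\sqrt{\pi/2}\,\|H\|$. Now apply (F1).

For part 3, let $\beta^2=\sum_j\|b_j\|^2$ and define a seminorm by
$$|H|_*^2=\sum_j\max_{z\in\mathcal Z}\langle H^\top b_j,z\rangle^2.$$
The map $H\mapsto(\Psi(H^\top b_j))_j$ is 1-Lipschitz from this seminorm to $\mathbb R^n$. It sends the unit ball into the ball of radius $\beta$. The Gaussian Poincaré inequality gives $\mathbb E|G|_*\le\beta\sqrt{\omega^2+1}$. By (F3), the image has $\sqrt{\log\mathcal N(t)}\le C\beta(1+\omega)/t$. Dudley's bound with $t_0=\beta/\sqrt n$ completes the proof. ∎

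## B Proof of Theorem 2

### B.1 The upper bounds

Write $x_v=a_v/\sqrt n$, so that $\|x_v\|\le1$, and let $Y=\operatorname{avg}_{j\in S}x_jz_j^\top$. As in Appendix A.1,
$$\bar D\le\|Y-\mathbb E_*x_vz_v^\top\|.$$

**With calibration.** For $k\ge1$, run the linear feedback rule on the calibration vertices. To place a later vertex, draw $t$ uniformly from $[k]$ and use (1) with the stored residual $R_{t-1}$. This defines a frozen map. Let $\chi_t$ be the term contributed by the $t$th calibration vertex, and let $\bar\chi_t$ be its conditional mean given $\mathcal F$ and the earlier calibration rows. Then
$$Y-\mathbb E_*x_vz_v^\top=\frac{R_k}k+\frac1k\sum_{t=1}^k(\chi_t-\bar\chi_t).$$
The last term is an average of martingale differences and has mean norm at most $k^{-1/2}$. Lemma 3 and (5) give $\mathbb E\bar D\le3\kappa n^{-1/2}+3k^{-1/2}$.

**Without calibration.** Since $\bar D\le2$, we may assume $d\le n$. Let $\Pi$ be Euclidean projection onto the convex hull of $\mathcal Z$, and let
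$$J(y)=\max_{z\in\operatorname{conv}\mathcal Z}\big(\langle y,z\rangle-\|z\|^2/2\big).$$
Then $J$ is convex and $\nabla J=\Pi$. With $\lambda=\sqrt{d/n}$, let $\hat H$ minimize
$$\operatorname*{avg}_{j\in S}\big[J(H^\top x_j)-\langle H^\top x_j,z_j\rangle\big]+\frac\lambda2\|H\|^2.$$
This is regression with a Fenchel–Young loss (Blondel, Martins and Niculae, 2020). Place $v$ at a random point of $\mathcal Z$ with mean $\Pi(\hat H^\top x_v)$.

Each bracket is at least $-1/2$, and the objective at $H=0$ is at most $0$. Hence $\|\hat H\|\le\lambda^{-1/2}$. Stationarity gives
$$Y-\operatorname*{avg}_{j\in S}x_j\Pi(\hat H^\top x_j)^\top=\lambda\hat H.$$
Writing $\varphi_{H,H'}(x)=\langle H'^\top x,\Pi(H^\top x)\rangle$, we conclude that
$$\bar D\le\sqrt\lambda+\sup_{\|H\|\le\lambda^{-1/2},\ \|H'\|\le1}\Big[\operatorname*{avg}_{j\in S}\varphi_{H,H'}(x_j)-\mathbb E_*\varphi_{H,H'}(x_v)\Big].$$

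Apply Lemma 2 with $N=2n$, noting that $\|b_j\|/\sqrt n\le\sqrt2$. The function $(y,y')\mapsto\langle y',\Pi(y)\rangle$ is $\sqrt3$-Lipschitz on $\{\|y'\|\le\sqrt2\}$. So (F2) bounds the expected supremum by $C\sqrt{d/(n\lambda)}$. Both terms are $O((d/n)^{1/4})$, which proves part 1.

### B.2 The hard instances

Let $r$ be the power of two with $\sqrt n\le r<2\sqrt n$. Let $B$ be the Sylvester Hadamard matrix of order $r$. It is symmetric with entries $\pm1$ and trace zero, and $B^2=rI$. Thus $O=B/\sqrt r$ is orthogonal, and $Q=(I+O)/2$ is an orthogonal projection of rank $r/2$.

Let $\alpha\in(0,1/2)$ be a small absolute constant, fixed in (7) below. Put
$$\eta=\alpha^2/100,\qquad\beta=\eta\,(k+\sqrt n)^{-1/2}.$$
Then
$$\beta\sqrt k\le\eta,\qquad\beta\sqrt{n/r}\le\eta,\qquad\beta\sqrt r\le\sqrt2\,\eta.\tag{6}$$

**The models.** A latent position is a pair $(l,\tau)\in[r]\times\{\pm1\}$. For $\theta\in\{\pm1\}^r$, let
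$$F_\theta(l,\tau)=\frac{1+\beta\tau\theta_l}{2r},\qquad K\big((l,\tau),(l',\tau')\big)=\frac{1+\tau\tau'B_{ll'}}2\in\{0,1\}.$$
We allow the extension to know $K$ and the latent position of every vertex that it handles. It is not told $\theta$.

Give $\theta$ the uniform prior, and let $\xi=((l_i,\tau_i))_{i\in S}$ be the in-sample positions. The likelihood factorizes, so the coordinates $\theta_l$ are independent given $\xi$. Call their posterior means $\bar\theta_l$.

The quantity $\mathbb E|\bar\theta_l|$ is the total variation distance between the laws of $\xi$ given $\theta_l=1$ and given $\theta_l=-1$. By convexity, their Kullback–Leibler divergence is at most
$$\frac nr\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}r.$$
Pinsker's inequality and (6) give $\mathbb E|\bar\theta_l|\le2\eta$.

**The embedding.** We construct it jointly with $(\theta,\xi)$. Draw $\xi$ from its marginal law. Independently, draw standard normal vectors $G',G''\in\mathbb R^r$ and a uniform sign $s$. Put
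$$g=\alpha QG',\qquad G=sg+(I-\alpha^2Q)^{1/2}G''.$$
The vector $G$ is standard normal and independent of $\xi$. With $\Phi$ the normal distribution function, set
$$\theta_l=\operatorname{sign}\Big(G_l+\Phi^{-1}\big((1+\bar\theta_l)/2\big)\Big).$$
Then $(\theta,\xi)$ has the required joint law, and
$$\mathbb E|\theta_l-\operatorname{sign}G_l|=\mathbb E|\bar\theta_l|\le2\eta.$$

Define $w\in[-1,1]^r$ by
$$w_l=2\Phi\Big(g_l\big/\sqrt{1-\alpha^2Q_{ll}}\Big)-1,\qquad\text{so that}\qquad\mathbb E[\operatorname{sign}G_l\mid g,s]=sw_l.$$
Given all these variables, let the $z_i$, $i\in S$, be independent signs with means $\tau_iw_{l_i}$. Finally, draw the calibration vertices independently from $F_\theta$.

For each fixed $\theta$, the conditional law of $z$ given $(\theta,\xi)$ is a randomized embedding procedure for the model $F_\theta$. Expectations in our experiment are therefore averages over valid instances. It suffices to bound below
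$$\mathcal E=\mathbb E\big(|\operatorname{err}(\mathbf 1)|+|\operatorname{err}(z)|\big).$$

We will need that $w$ is nearly fixed by $O$. Taylor's theorem gives
$$|w_l-\sqrt{2/\pi}\,g_l|\le C(\alpha^2|g_l|+|g_l|^3).$$
Each $g_l$ is centered normal with variance at most $\alpha^2$, so $\mathbb E\|w-\sqrt{2/\pi}\,g\|^2\le C\alpha^6r$. Also $Og=g$ and $\mathbb E\|g\|^2=\alpha^2r/2$. We can therefore fix $\alpha$ so small that
$$\frac1r\mathbb E\|w\|^2-\frac2{\sqrt r}\mathbb E\|Ow-w\|\ge\frac{\alpha^2}\pi-C\alpha^3\ge\frac{\alpha^2}4.\tag{7}$$

### B.3 An accurate extension must imitate the embedding

Write the mean output of the frozen map at latent position $(l,\tau)$ as $f^0_l+\tau f^1_l$. Then $|f_l^0|+|f_l^1|\le1$. Define
$$\mu=\mathbb E_*z_v=\frac1r\sum_l(f^0_l+\beta\theta_lf_l^1),$$
$$\nu_l=\mathbb E_*[\tau_vz_v\mathbf 1\{l_v=l\}]=\frac{f_l^1+\beta\theta_lf_l^0}r.$$
For $y\in[-1,1]^n$, let $\bar y$ be its average and put $p(y)_l=n^{-1}\sum_{i:\,l_i=l}\tau_iy_i$. The formula for $K$ gives
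$$2\operatorname{err}(y)=\bar y(\bar z-\mu)+p(y)^\top B\,(p(z)-\nu)+O(1/n).\tag{8}$$
The last term accounts for the zero diagonal of $A$ and is at most $2/n$ in absolute value.

We use the estimates
$$\mathbb E\|p(\mathbf 1)\|^2\le\frac2n,\qquad\mathbb E\|p(z)-w/r\|^2\le\frac2n,\qquad\|\nu-f^1/r\|\le\frac\beta{\sqrt r}\le\frac1{\sqrt n}.\tag{9}$$
For the first, $p(\mathbf 1)$ is, given $\theta$, an average of $n$ independent unit vectors with mean $\beta\theta/r$. For the second, let $n_l$ count the indices $i$ with $l_i=l$. Given $(\xi,g)$, the vector $p(z)$ has mean $(n_lw_l/n)_l$ and total variance at most $1/n$. Moreover, $\sum_l\mathbb E(n_l/n-1/r)^2\le1/n$, because the $l_i$ are i.i.d. uniform. The third follows from (6).

Both $w/r$ and $f^1/r$ have norm at most $r^{-1/2}$, so (9) gives $\mathbb E\|p(z)-\nu\|^2\le C/r$. Since $\|B\|_{\rm op}=\sqrt r$, equation (8) with $y=\mathbf 1$ yields
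$$\mathbb E|\mu-\bar z|\le2\,\mathbb E|\operatorname{err}(\mathbf 1)|+Cn^{-1/2}.\tag{10}$$

Now take $y=z$ in (8). By (9), replacing $p(z)$ by $w/r$ and $\nu$ by $f^1/r$ changes the quadratic term by at most $Cn^{-1/2}$ in expectation. Using (10) for the first term, we obtain
$$r^{-3/2}\,\mathbb E\langle Ow,w-f^1\rangle\le2\mathcal E+Cn^{-1/2}.$$
Multiply by $\sqrt r$, and use $\|w-f^1\|\le2\sqrt r$ together with (7). This gives
$$\frac1r\mathbb E\langle w,f^1\rangle\ge\frac{\alpha^2}4-2\sqrt r\,\mathcal E-Cn^{-1/4}.\tag{11}$$

### B.4 Imitation forces a bias

Write $(\mu-\bar z)/\beta=X_0+X_1$, where
$$X_0=\frac1\beta\Big(\frac1r\sum_lf_l^0-\bar z\Big),\qquad X_1=\frac1r\langle\theta,f^1\rangle\in[-1,1].$$
Let $\tilde X_0$ be the point of $[-1,1]$ nearest to $X_0$. Projection onto this interval is a contraction and fixes $-X_1$. Hence
$$|\mu-\bar z|/\beta\ge|\tilde X_0+X_1|\ge s(\tilde X_0+X_1).$$

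Consider the variable
$$Z=s\tilde X_0+\frac sr\langle\operatorname{sign}G,f^1\rangle-\frac1r\langle w,f^1\rangle,$$
which satisfies $|Z|\le3$. Suppose for a moment that the calibration vertices are drawn uniformly from $[r]\times\{\pm1\}$. Then $(s,G'')$ is independent of $(\xi,g,z,f^0,f^1)$, and the definition of $w$ shows that $Z$ has mean zero.

Each $F_\theta$ has Kullback–Leibler divergence at most $\beta^2$ from the uniform law. So the modified experiment is within total variation distance $\beta\sqrt k\le\eta$ of the true one. In the true experiment, therefore, $|\mathbb EZ|\le6\eta$. Replacing $\operatorname{sign}G$ by $\theta$ costs at most $2\eta$ more. With (11), we obtain
$$\frac1\beta\mathbb E|\mu-\bar z|\ge\frac{\alpha^2}4-8\eta-2\sqrt r\,\mathcal E-Cn^{-1/4}.$$

If $\mathcal E\le\beta$, then $2\sqrt r\,\mathcal E\le3\eta$ by (6). The right side is then at least $\alpha^2/8$ once $n$ exceeds an absolute constant, and (10) gives
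$$\mathcal E\ge\alpha^2\beta/16-Cn^{-1/2}.\tag{12}$$
If $\mathcal E>\beta$, then (12) holds trivially.

It remains to supply the term $n^{-1/2}$. Let the $\xi_u$ be Bernoulli$(1/2)$, let $A_{uv}=\xi_u\xi_v$, and embed every in-sample vertex at $1$. With $\bar\xi$ the in-sample mean, every extension has
$$\operatorname{err}(\mathbf 1)\ge\bar\xi(\bar\xi-1/2)-1/n.$$
By the central limit theorem, $\mathbb E|\operatorname{err}(\mathbf 1)|\ge cn^{-1/2}$ for large $n$.

The worst-case error is thus at least $cn^{-1/2}$, and it is also at least the right side of (12). A suitable fixed convex combination of the two bounds is at least $c'(\beta+n^{-1/2})$ for an absolute $c'>0$. This proves part 2. ∎

## C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

Rows satisfy $\|\phi(a_u)\|^2\le e$. Define $\phi$ on $\mathbb R^{2n}$ by the same formula, so that the columns in Lemma 2 with $N=2n$ satisfy $\|\phi(b_j)\|^2\le e^2$. Permuting coordinates acts isometrically on these features. So Lemma 2 applies to the functions $b\mapsto\Psi(H^\top\phi(b))$ with $\|H\|\le1$. Inequality (2), applied in the span of the $\phi(b_j)$, gives $\mathbb E\gamma\le2e\kappa/\sqrt n$. By Lemma 3,
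$$\mathbb E\|R_m\|/m\le C\kappa/\sqrt{n\wedge m}.$$

For a tuple $\mathbf u=(u_1,\dots,u_j)$, possibly empty, put
$$\delta_{\mathbf u}=\operatorname*{avg}_{v\in S}\Big(\prod_iA_{u_iv}\Big)z_v-\operatorname*{avg}_{v\in T}\Big(\prod_iA_{u_iv}\Big)z_v.$$
By the definition of $\phi$,
$$\|R_m/m\|^2=\sum_{j\ge0}\frac1{j!}\operatorname*{avg}_{\mathbf u\in S^j}\|\delta_{\mathbf u}\|^2.$$

Fix all entries of $\mathbf u$ except $u_i$. Then $\delta_{\mathbf u}$ is the discrepancy at $u_i$ of the assignment $v\mapsto z_v\prod_{i'\ne i}A_{u_{i'}v}$, which takes values in the unit ball. So changing the range of $u_i$ from $S$ to $T$ increases the average of $\|\delta_{\mathbf u}\|$ by at most the variable $\Omega$ of Lemma 4. For any $U_1,\dots,U_j\in\{S,T\}$, we therefore have
$$\operatorname*{avg}_{\mathbf u\in U_1\times\cdots\times U_j}\|\delta_{\mathbf u}\|\le\sqrt{j!}\,\|R_m\|/m+j\Omega.\tag{13}$$

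Pass from $t_S(\Gamma)$ to $t_T(\Gamma)$ by changing the range of one vertex of $\Gamma$ at a time. At each step, the factors not involving that vertex have norm at most $1$. The change is thus bounded by (13), applied to the tuple of its neighbors. Summing over the $\ell$ steps,
$$\|t_S(\Gamma)-t_T(\Gamma)\|\le\ell\sqrt{\ell!}\,\|R_m\|/m+\ell^2\Omega.$$
The right side does not depend on $\Gamma$. Take expectations and use Lemma 4. ∎

### C.2 Proof of Theorem 4

Lemma 3 applies with $V=2+\Lambda$. To bound $\gamma$, let the matrix $\Theta$ vary as well, and apply Lemma 2 with $N=2n$ to the deterministic class
$$b\mapsto\max_{z\in\mathcal Z}\Big\{\langle H^\top b/\sqrt n,z\rangle+\lambda\big\|z-\Theta'^\top b/\sqrt n\big\|\Big\},\qquad\|H\|\le1,\ \ |\lambda|\le1,\ \ \|\Theta'\|\le\Lambda.$$
Since $\|b_j\|\le\sqrt{2n}$, the value at $b_j$ is a $\sqrt3$-Lipschitz function of
$$\big(H^\top b_j/\sqrt n,\ \ \Theta'^\top b_j/\sqrt n,\ \ (1+\sqrt2\,\Lambda)\lambda\big).$$
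By (F2), $\mathbb E\gamma\le C(1+\Lambda)\sqrt{d/n}$. Hence
$$\mathbb E\|R_m\|/m\le C(1+\Lambda)\sqrt{d/(n\wedge m)}.$$
The norm of the first component of $R_m/m$ bounds $D_S$. The second component is, up to sign, the difference of mean distances in the statement. Lemma 4 bounds $\mathbb ED_T$, which completes the proof. ∎
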